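\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eps}{\bm{\varepsilon}}
\newcommand{\Ee}{\mathbb{E}_{\bm{\varepsilon}}}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\at}{\widetilde\alpha}
\newcommand{\al}{\alpha_\lambda}
\newcommand{\sep}{\sigma_\varepsilon}
\newcommand{\se}{\Sigma_E}
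\newcommand{\sz}{\Sigma_Z}
\newcommand{\sx}{\Sigma_X}
\newcommand{\re}{{\rm r_e}(\Sigma_E)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cov}{\operatorname{Cov}}

\title{Interpolating Predictors in Heavy-Tailed Factor Regression:\\ A Sharp Threshold and the Exact Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum-norm interpolating predictor in the factor regression model $X=AZ+E$, $y=Z^\top\beta+\eps$, with $K$ factors and $n$ observations. Bunea, Strimas-Mackey and Wegkamp bounded its risk when the data are sub-Gaussian, $E$ is a linear image of independent variables, and the effective rank $\re$ exceeds a multiple of $n$. We allow arbitrary dependence among the coordinates of $E$. We assume only $q>2$ moments for one-dimensional marginals, and that $\|E\|$ is rarely small. The correct requirement is then
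\[
\re\gg n+n^{4/q}+Kn^{2/q}.
\]
Above this threshold, and for $K\ll n$, we determine the excess risk up to a factor $1+o(1)$, at every signal strength. At or below it, there are models in which every interpolating linear predictor is inconsistent. No logarithmic factor separates the two statements, and our bound on the failure probability has the optimal dependence on $\re$. Under the original hypotheses, the earlier upper bound is replaced by a two-sided formula. Beyond them, the risk is not determined by covariances: if features and response share a random volatility, the interpolator can outperform least squares on the true factors.
\end{abstract}

\section{Introduction}

A linear predictor can fit noisy data exactly and still predict well, provided the features have many directions of small variance \cite{BLLT,HMRT}. Let $\X\in\R^{n\times p}$ and $\y\in\R^n$ collect $n$ independent copies of $(X,y)$. The standard example of such a predictor is the minimum-norm least squares estimator $\ah=\X^+\y$, which interpolates when $\rank(\X)=n$. Its quality is measured by the risk $R(\alpha)=\EE[(X^\top\alpha-y)^2]$ on a new observation.

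Many directions of small variance arise naturally in the factor regression model
\begin{equation}\label{model}
X=AZ+E,\qquad y=Z^\top\beta+\eps .
\end{equation}
The latent factors $Z\in\R^K$, $1\le K<n$, the feature noise $E\in\R^p$ and the error $\eps$ are independent and centered. Their covariances are $\sz\succ0$, $\se\ne0$ and $\sep^2$. Write $\re=\tr(\se)/\|\se\|$ for the effective rank of the noise, and $\xi=\lambda_K(A\sz A^\top)/\|\se\|$ for the signal-to-noise ratio. The main theorem of Bunea, Strimas-Mackey and Wegkamp \cite{BSW} states that if $\rank(A)=K$, $n>CK$ and $\re>Cn$, then with probability at least $1-c/n$,
\begin{equation}\label{old}
R(\ah)-\sep^2\lesssim \frac{\|\beta\|_{\sz}^2}{\xi}\,\frac{\re}{n}+\sep^2\frac{n\log n}{\re}+\sep^2\frac{K\log n}{n}.
\end{equation}
It assumes that all variables are sub-Gaussian, and that $E=\se^{1/2}\tilde E$ where $\tilde E$ has independent coordinates. This excludes heavy tails. It also excludes simple forms of dependence, such as a volatility shared by all features. We ask how large $\re$ must be without these assumptions, and what the risk then is.

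Our main result, Theorem \ref{thm:main}, and its converse, Theorem \ref{thm:lower}, answer both questions. Suppose that the marginals of $Z$ and $E$ have $q>2$ moments, that $\|E\|^2$ is rarely much smaller than its mean, and that $K\ll n$. The threshold for $\re$ is
\begin{equation}\label{rstar}
r^*=n+n^{4/q}+Kn^{2/q}.
\end{equation}
Above it, the excess risk, averaged over the training errors, equals $(1+o_P(1))(B+V)$ for an explicit bias $B$ and variance $V$. At or below it, interpolation can fail even when $\beta=0$. The second term of $r^*$ prevents two noise vectors from nearly coinciding. The third prevents a noise vector from falling into the column space of $A$. In particular, for bounded $K$, the condition $\re\gg n$ is sufficient if and only if $q\ge4$. Table \ref{tab:summary} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}
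\hline
\multicolumn{2}{|c|}{$q>2$ moments, \quad $\|E\|^2\gtrsim\tr(\se)$, \quad $K\ll n$}\\
\hline
$n\le \re\lesssim r^*$ & $\re\gg r^*$\\
\hline
For some models with $\beta=0$, & For all models, $\Ee R(\ah)-\sep^2=(1+o_P(1))(B+V)$,\\
every interpolating linear & $B\lesssim\|\beta\|_{\sz}^2\{(\re/(n\xi))^2+1/\xi\}$,\\
predictor is inconsistent. & $V\lesssim\sep^2\{K/n+n/\re\}$.\\
\hline
\end{tabular}
\caption{The two sides of the threshold (\ref{rstar}). The quantities $B$ and $V$ are defined in (\ref{BV}).}
\label{tab:summary}
\end{table}

Several ideas come from earlier work. That high-dimensional noise acts as a ridge penalty is central to \cite{BMR,TB}. Shamir \cite{Shamir} showed that the interpolator weights each observation by the inverse squared norm of its high-dimensional part. Upper bounds under weak moment conditions, with unspecified constants, appear in \cite{TB,LS,GLS}. Exact risk formulas are known under Gaussianity, independence of coordinates, or concentration of quadratic forms \cite{HMRT,CM,MS,Stojnic}. Interpolation in factor models is also studied in \cite{BBSW,Liao}. To our knowledge, the sharp threshold, the matching failure probability, and the exact risk under marginal moment conditions are new.

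Section \ref{sec:below} gives the negative result, which motivates the rest of the paper. Section \ref{sec:frm} studies the Gram matrix of the noise and introduces the risk benchmarks. Section \ref{sec:main} contains the main theorem, an extension to dependent $(Z,E,\eps)$, and comparisons with existing results and other predictors. All proofs are in the Appendix.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The eigenvalues of $Q$ are $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$. For a random variable $f$, $\|f\|_{L_q}=(\EE|f|^q)^{1/q}$. A \emph{linear form} is a variable $f=Z^\top b+E^\top v$ with deterministic $b$ and $v$.

We set $\tau=\tr(\se)$, and let $P$ be the orthogonal projection onto the column space of $A$. The symbol $\Ee$ denotes expectation over the training errors $\Eps=(\eps_1,\dots,\eps_n)^\top$, given all other training variables. A minimizer of $R$ is denoted by $\alpha^*$.

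The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $q$ and $L$ of our assumptions. Finally,
\[
\gamma=\min(q/2-1,\,1)\in(0,1].
\]

\section{Interpolation below the threshold}\label{sec:below}

Our basic assumption involves one-dimensional marginals only.

\begin{ass}\label{ass:mom}
For some $q>2$ and $L\ge1$, and all $b\in\R^K$ and $v\in\R^p$,
\[
\|Z^\top b\|_{L_q}\le L\|b\|_{\sz},\qquad \|E^\top v\|_{L_q}\le L\|v\|_{\se}.
\]
\end{ass}

Two quantities govern the probability that interpolation fails:
\begin{equation}\label{pi}
\pi_0=n\,\PP\{\|E\|^2<\tau/L\},\qquad
\pi=n^2\Big(\frac1{\re}\Big)^{q/2}+n\Big(\frac K{\re}\Big)^{q/2}.
\end{equation}
Note that $\pi\to0$ if and only if $\re\gg n^{4/q}+Kn^{2/q}$.

\begin{thm}\label{thm:lower}
For each $q>2$ there is $L\ge4$ with the following property. Let $1\le K<n\le p$, and consider the models (\ref{model}) that satisfy Assumption \ref{ass:mom} with
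\[
\sz=I_K,\quad \se=I_p,\quad \sep=1,\quad \beta=0,\quad \rank(A)=K,
\]
and in which $\|E\|^2\ge p/4$ and $\rank(\X)=n$ almost surely.
\begin{enumerate}
\item For every $\Lambda>0$ there is such a model in which, with probability at least $\pi/(C+\pi)$,
\[
\inf_{\alpha:\,\X\alpha=\y}R(\alpha)\ge\Lambda\qquad\text{and}\qquad \Ee R(\ah)\ge\Lambda .
\]
\item There is such a model in which $\inf_{\alpha:\,\X\alpha=\y}R(\alpha)-\sep^2\gtrsim n/p$ with probability at least $1-2e^{-n}$.
\end{enumerate}
\end{thm}

Part 2 is a known bound \cite{MVSS}, included because it accounts for the first term of $r^*$. Part 1 shows that (\ref{old}) is false under Assumption \ref{ass:mom}, even with $\pi_0=0$. For example, take $q=3$, $K=1$ and $p\asymp n^{5/4}$. The right-hand side of (\ref{old}) tends to zero, yet all interpolators have arbitrarily large risk with probability tending to one. Four moments do not remove the problem when $K$ grows: the same happens for $q=4$, $K\asymp n^{3/4}$ and $p\asymp n^{9/8}$.

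\begin{remark}\label{rem:small}
A lower bound on $\|E\|$ is also needed, and a condition of this kind appears in \cite{TB}. If $E$ may be close to zero, the same construction makes the risk arbitrarily large with probability at least $\pi_0/(2+\pi_0)$.
\end{remark}

\section{Factor regression with heavy-tailed noise}\label{sec:frm}

Multiplying an observation $(X_i,y_i)$ by a positive number does not change the set of interpolators. As in \cite{Shamir}, we use this freedom to normalize the noise vectors. A \emph{weight} is a positive integrable variable $w$ attached to each observation. Given a weight, define
\begin{equation}\label{weights}
\omega=\frac{w}{\EE w},\qquad \lambda=\frac1{n\,\EE w},\qquad U=\sqrt w\,E .
\end{equation}
Weights enter the analysis only, and not the estimator. Our default choice is
\begin{equation}\label{default}
w=1/\max(\|E\|^2,\,\tau/L).
\end{equation}
The constant weight $w=1/\tau$ will suffice under the distributional assumption of \cite{BSW}, which is the following.

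\begin{ass}\label{ass:subg}
$E=\se^{1/2}\tilde E$, where $\tilde E$ has independent standardized coordinates. These coordinates, the vector $\sz^{-1/2}Z$ and the variable $\eps/\sep$ have sub-Gaussian norm at most $L$.
\end{ass}

\subsection{Effective rank and the Gram matrix of the noise}

Let $\bU$ have rows $U_1,\dots,U_n$, and define the coherence
\begin{equation}\label{mu}
\mu=\max\Big\{\max_{i,j}\big|U_i^\top U_j-1_{\{i=j\}}\big|,\ \max_i\|PU_i\|\Big\}.
\end{equation}
We need $\bU\bU^\top-I_n$ and $\bU P$ to be small in operator norm, which forces $\mu$ to be small. With any $q>2$ moments, the converse holds without logarithmic loss.

\begin{prop}\label{prop:gram}
Let $U_1,\dots,U_n$ be i.i.d., not necessarily centered. Suppose that $\|U^\top v\|_{L_q}\le\rho_0/\sqrt n$ for all unit vectors $v$, where $q>2$ and $\rho_0\le1$. Outside an event of probability at most $C/n$, the inequality $\mu\le1$ implies
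\[
\|\bU\bU^\top-I_n\|+\|\bU P\|\le C(\mu+\rho_0).
\]
\end{prop}

The proof follows the decoupling scheme of \cite[Theorem 5.62]{V12}. A theorem of Tikhomirov \cite{Tik} replaces the step that costs a logarithm there. The next lemma relates $\mu$ to the effective rank.

\begin{lemma}\label{lem:weights}
Consider model (\ref{model}).
\begin{enumerate}
\item Under Assumption \ref{ass:mom}, the weight (\ref{default}) satisfies $\tau/(Ln)\le\lambda\le2\tau/n$ and $\omega\le2L$. For every linear form $f$,
\[
\|\sqrt\omega f\|_{L_q}^2\asymp\EE[\omega f^2]\asymp\EE[\omega^2f^2]\asymp\EE[f^2].
\]
Moreover, $\PP\{\mu>u\}\le\pi_0+Cu^{-q}\pi$ for all $u>0$.
\item Under Assumption \ref{ass:subg}, the weight $w=1/\tau$ satisfies $\PP\{\mu>u\}\le C/n$ whenever $2n/\re\le u^2\le1$.
\end{enumerate}
\end{lemma}

\subsection{Risk benchmarks}

At the population level, the interpolator imitates weighted ridge regression with penalty $\lambda$. Set
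\[
M=\big(\EE[\omega XX^\top]+\lambda I_p\big)^{-1},\qquad \al=M\,\EE[\omega Xy],
\]
and define the bias and variance benchmarks
\begin{equation}\label{BV}
B=R(\al)-\sep^2,\qquad V=\frac1n\,\EE\big[\omega^2\eps^2\|MX\|_{\sx}^2\big].
\end{equation}
For the constant weight $w=1/\tau$, these definitions give
\begin{equation}\label{BVconst}
\lambda=\frac{\tau}{n},\qquad \al=(\sx+\lambda I_p)^{-1}A\sz\beta,\qquad
V=\frac{\sep^2}{n}\sum_{j=1}^p\Big(\frac{\lambda_j(\sx)}{\lambda_j(\sx)+\lambda}\Big)^2 .
\end{equation}

\begin{lemma}[Size of the benchmarks]\label{lem:BV}
Suppose that model (\ref{model}) and Assumption \ref{ass:mom} hold, and that $\re>Cn$. For the weight (\ref{default}), and also for $w=1/\tau$,
\[
B\lesssim\|\beta\|_{\sz}^2\Big\{\min\Big(1,\frac{\re}{n\xi}\Big)^2+\frac1\xi\Big\},\qquad
V\lesssim\sep^2\Big\{\frac Kn+\frac{n\tr(\se^2)}{\tau^2}\Big\}.
\]
\end{lemma}

\section{Minimum $\ell_2$-norm prediction above the threshold}\label{sec:main}

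\subsection{The exact risk}

The following theorem places no condition on $A$ or $\beta$. Its first conclusion requires only a finite variance of $\eps$.

\begin{thm}[Main result: exact risk under $q>2$ moments]\label{thm:main}
Suppose that model (\ref{model}) and Assumption \ref{ass:mom} hold, and define $B$ and $V$ with the weight (\ref{default}). Let $\delta$ satisfy
\begin{equation}\label{delta}
C\Big\{\sqrt{\frac n{\re}}+\Big(\frac Kn\Big)^{\gamma/2}\Big\}\le\delta\le1 .
\end{equation}
With probability at least $1-\pi_0-C\delta^{-q}\pi-C\delta^{-4}n^{-\gamma}$, the estimator $\ah$ interpolates and
\begin{equation}\label{exact}
\big|\Ee R(\ah)-\sep^2-(B+V)\big|\le\delta\,(B+V).
\end{equation}
If in addition $\eps/\sep$ has sub-Gaussian norm at most $L$, then with the same bound on the probability,
\begin{equation}\label{exact2}
\big|R(\ah)-\sep^2-(B+V)\big|\le2\delta\,(B+V)+\frac{C\sep^2\log n}{\delta n}.
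\end{equation}
\end{thm}

For constant $\delta$, condition (\ref{delta}) reads $n>CK$ and $\re>Cn$, as in \cite{BSW}. By Theorem \ref{thm:lower} and Remark \ref{rem:small}, the terms $\pi$ and $\pi_0$ in the failure probability cannot then be reduced by more than a constant factor.

\begin{cor}[Sharp threshold]\label{cor:threshold}
Fix $q>2$ and a sufficiently large $L$, and let $n\to\infty$ with $K\ll n$.
\begin{enumerate}
\item If $\re\gg r^*$ and $\pi_0\to0$, then $\Ee R(\ah)-\sep^2=(1+o_P(1))(B+V)$ along every sequence of models satisfying Assumption \ref{ass:mom}.
\item If $n\le p=O(r^*)$, there is such a sequence with $\re=p$, $\pi_0=0$, $\beta=0$ and $\sep=1$ in which, with probability bounded away from zero, the excess risk of every interpolator is bounded away from zero.
\end{enumerate}
\end{cor}

The same comparison identifies the number of moments needed for the confidence level in (\ref{old}). Let $K$ be bounded and $\pi_0=O(1/n)$. Under the condition $\re>Cn$ alone, inequality (\ref{exact}) with $\delta=1/2$ holds with probability $1-O(1/n)$ throughout the class if and only if $q\ge6$.

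In the setting of \cite{BSW}, we obtain the following strengthening of (\ref{old}).

\begin{cor}\label{cor:subg}
Suppose that model (\ref{model}) and Assumption \ref{ass:subg} hold, and define $B$ and $V$ with the constant weight, as in (\ref{BVconst}). If (\ref{delta}) holds with $\gamma=1$, then (\ref{exact}) and (\ref{exact2}) hold with probability at least $1-C\delta^{-4}/n$. In particular, if $n>CK$ and $\re>Cn$, then with probability at least $1-C/n$,
\begin{align}
R(\ah)-R(\alpha^*)\le R(\ah)-\sep^2
&\lesssim\|\beta\|_{\sz}^2\Big\{\min\Big(1,\frac{\re}{n\xi}\Big)^2+\frac1\xi\Big\}\nonumber\\
&\quad+\sep^2\,\frac{n\tr(\se^2)}{\tau^2}+\sep^2\,\frac{K+\log n}{n}.\label{new}
\end{align}
\end{cor}

The bound (\ref{new}) implies (\ref{old}), because $\min(1,x)^2\le x$, $\re>n$ and $\tr(\se^2)/\tau^2\le1/\re$.

\subsection{Dependent factors, noise and errors}

We derive Theorem \ref{thm:main} from a linear expansion of $\ah$, which does not need $Z$, $E$ and $\eps$ to be independent. In this subsection, $(Z_i,E_i,w_i,\eps_i)$ are i.i.d.\ and satisfy the equations (\ref{model}). The variables $Z$, $E$ and $\eps$ remain centered and square integrable, and their independence is replaced by the following assumption.

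\begin{ass}\label{ass:gen}
Almost surely, $\EE[\eps\mid Z,E,w]=0$ and $\omega\,\EE[\eps^2\mid Z,E,w]\le\bar\sigma^2$. For some $q>2$ and $L\ge1$, every linear form $f$ satisfies
\[
L^{-1}\|f\|_{L_2}\le\|\sqrt\omega f\|_{L_2}\le\|\sqrt\omega f\|_{L_q}\le L\|f\|_{L_2}.
\]
\end{ass}

\begin{thm}\label{thm:general}
Suppose that Assumption \ref{ass:gen} holds, and set
\[
\rho^2=\frac{\|\se\|}{\lambda},\qquad
\bar V=\frac{\bar\sigma^2}{n}\EE\big[\omega\|MX\|_{\sx}^2\big],\qquad
\at=\al+\frac1n\sum_{i=1}^n\omega_i\eps_iMX_i .
\]
Let $C\{\rho+(K/n)^{\gamma/2}\}\le\delta\le1$. With probability at least $1-\PP\{\mu>c\delta\}-C\delta^{-4}n^{-\gamma}$, we have $\rank(\X)=n$ and
\[
\Ee\|\ah-\at\|_{\sx}^2\le\delta^2(B+\bar V),\qquad
\big|\Ee R(\ah)-\sep^2-(B+V)\big|\le\delta\,(B+\bar V).
\]
\end{thm}

\subsection{Comparison to existing results}

Consider first the setting of \cite{BSW} with $\se=I_p$, and suppose that the $K$ nonzero eigenvalues of $A\sz A^\top$ all equal $\xi$. Then $\lambda=p/n$, and (\ref{BVconst}) gives
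\[
B=\|\beta\|_{\sz}^2\,\frac{(1+\lambda)^2+\xi}{(1+\lambda+\xi)^2}.
\]
Table \ref{tab:compare} compares this with the bias term of (\ref{old}). In the clustering example of \cite{BSW}, the bound (\ref{old}) needs $K\ll\sqrt n$. The bias in fact vanishes exactly when $K\ll\min(n^{2/3},\sqrt p)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Regime & Bias term in (\ref{old}) & $B$, to first order\\
\hline
Pervasive factors, $\xi=p$ & $K/n$ & $K/n^2+K/p$\\
Balanced clusters, $\xi=p/K$ & $K^2/n$ & $K^3/n^2+K^2/p$\\
Balanced clusters, $K=n^{3/5}$, $p=n^2$ & $n^{1/5}$ & $n^{-1/5}$\\
\hline
\end{tabular}
\caption{Bias when $\se=I_p$, $\|\beta\|_{\sz}^2=K$ and $K\ll n\ll p$.}
\label{tab:compare}
\end{table}

For Gaussian data, model (\ref{model}) is a well-specified linear model. In that case a squared bias term of the kind in (\ref{new}) is known from Tsigler and Bartlett \cite{TB}. Lecu\'e and Shang \cite{LS} give a matching lower bound, and Liang and Tan \cite{LT} compare such rates with (\ref{old}). We claim no novelty for these Gaussian rates.

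Closest to our assumptions are \cite{TB}, which also controls the condition number of the Gram matrix under more than four moments, and Gavrilopoulos, Lecu\'e and Shang \cite{GLS}. The latter prove a Dvoretzky--Milman theorem under weak moment assumptions and concentration of the norm, and deduce upper bounds on the risk. These are sufficient conditions and bounds up to constants. Theorem \ref{thm:main} is two-sided with leading constant one, and allows $\|E\|$ to fluctuate. Theorem \ref{thm:lower} shows that its condition on the effective rank cannot be weakened.

The exact formulas of \cite{HMRT,CM,MS,Stojnic} depend on the features through second moments only. Corollary \ref{cor:vol} below shows that no such formula is valid in our setting. Shamir \cite{Shamir} identifies the weighted limit of the leading coefficients of $\ah$ when their number is fixed, under conditions that read $p\gg n^3\log p$ in his Gaussian example. Theorem \ref{thm:general} resolves $\ah$ at the scale of its excess risk, and applies to Gaussian noise as soon as $K\ll n\ll p$.

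Our results have two limitations. The relative error vanishes only when $K\ll n\ll\re$, so we do not recover the known formulas in the proportional regime. Also, $r^*$ is the threshold for the whole moment class. Particular laws can tolerate a smaller effective rank, as Corollary \ref{cor:subg} shows.

\subsection{Comparison to other predictors}

A natural competitor is the oracle that regresses $y$ on the unobserved factors by least squares. Depending on the errors, the implicit weights of $\ah$ can make it better or worse than this oracle.

\begin{cor}[Common volatility]\label{cor:vol}
Let $Z,E^0,\eps^0,\nu$ be independent. Suppose that $Z$ and $E^0$ are as in Assumption \ref{ass:subg} with $\cov(E^0)=I_p$, and that $\eps^0$ is centered with fixed variance $\sep^2>0$. Let $\nu>0$ have a fixed law with $\EE\nu^2=1$ and $\EE\nu^{-4}<\infty$. Set $m=\EE\nu^{-2}$ and $E=\nu E^0$, and assume $K\ll n\ll p$, $\xi\gtrsim p$ and $\|\beta\|_{\sz}^2\lesssim K$.
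\begin{enumerate}
\item If $\eps=\nu\eps^0$, then
\[
\Ee R(\ah)-\sep^2=(1+o_P(1))\,\sep^2\Big(\frac1m\,\frac Kn+\frac np\Big).
\]
\item If $\eps=\eps^0$ and $\nu$ is bounded away from zero, then
\[
\Ee R(\ah)-\sep^2=(1+o_P(1))\,\sep^2\Big(\frac{\EE\nu^{-4}}{m^2}\,\frac Kn+m\,\frac np\Big).
\]
\end{enumerate}
\end{cor}

By Jensen's inequality, $m>1$ unless $\nu$ is constant. In case 1, fix $K$ and the law of $Z$, and let $p\gg n^2$. By the law of large numbers, the least squares oracle has excess risk $(1+o_P(1))\sep^2K/n$, averaged over the errors. The best linear unbiased estimator based on both $Z_i$ and $\nu_i$, which uses the weights $\nu_i^{-2}$, has $(1+o_P(1))\sep^2K/(mn)$. The interpolator observes neither $Z_i$ nor $\nu_i$, yet it attains the smaller value. For multivariate $t$ noise with $d>2$ degrees of freedom, its gain over the least squares oracle is the factor $m=d/(d-2)$.

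\begin{thebibliography}{99}\small
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117, 2020.
\bibitem{BMR} P. L. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica} 30, 2021.
\bibitem{BBSW} X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{BSW} F. Bunea, S. Strimas-Mackey and M. Wegkamp. Interpolating predictors in high-dimensional factor regression. \emph{J. Mach. Learn. Res.} 23(10), 2022. arXiv:2002.02525.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024.
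\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{GLS} G. Gavrilopoulos, G. Lecu\'e and Z. Shang. A geometrical analysis of kernel ridge regression and its applications. arXiv:2404.07709.
\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
\bibitem{LS} G. Lecu\'e and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
\bibitem{LT} L. Liang and Z. Tan. On ridge estimation in high-dimensional rotationally sparse linear regression. arXiv:2405.00974.
\bibitem{Liao} Y. Liao, X. Ma, A. Neuhierl and Z. Shi. Benign overfitting in economic forecasting via noise regularization. arXiv:2312.05593.
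\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{MVSS} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\bibitem{Shamir} O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489.
\bibitem{Stojnic} M. Stojnic. Ridge interpolators in correlated factor regression models -- exact risk analysis. arXiv:2406.09183.
\bibitem{Tik} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018. arXiv:1606.03557.
\bibitem{TB} A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24(123), 2023.
\bibitem{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
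\bibitem{HDP} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs for the main text}

\subsection{Proofs for Section \ref{sec:below}}

\subsubsection*{Proof of Theorem \ref{thm:lower} and Remark \ref{rem:small}}

\paragraph{The construction.}
Let $S\in\R^p$ be a symmetric random vector and $\theta\in[0,1/2]$, chosen below so that
\begin{equation}\label{Scond}
\theta\cov(S)\preceq I_p/2,\qquad \theta\,\EE|S^\top v|^q\lesssim1\quad\text{for all unit }v .
\end{equation}
Let $\zeta\in\{\pm1\}^p$, $\zeta'\in\{\pm1\}^K$, $\eps\in\{\pm1\}$ and $J\in[-\sqrt3,\sqrt3]^p$ be uniform, and let $0<h\le1/10$. With all random choices independent, define
\[
E^0=\begin{cases}S&\text{w.p. }\theta,\\ (1-\theta)^{-1/2}(I_p-\theta\cov(S))^{1/2}\zeta&\text{w.p. }1-\theta,\end{cases}
\qquad
Z=\begin{cases}h\zeta'&\text{w.p. }1/2,\\ \sqrt{2-h^2}\,\zeta'&\text{w.p. }1/2.\end{cases}
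\]
Set $E=\sqrt{1-h^2}\,E^0+hJ$, $A=h^{-1}(I_K,0)^\top$ and $\beta=0$.

Then $\sz=I_K$ and $\se=I_p$. Assumption \ref{ass:mom} holds with $L$ depending only on $q$, by (\ref{Scond}) and the sub-Gaussianity of $\zeta$, $\zeta'$ and $J$. Since $X$ has a density, $\rank(\X)=n$ almost surely. If $\|S\|^2=p$, then $\|E\|\ge\sqrt{(1-h^2)p/2}-h\sqrt{3p}\ge\sqrt p/2$. Finally,
\begin{equation}\label{risk0}
R(\alpha)-1=\|A^\top\alpha\|^2+\|\alpha\|^2 .
\end{equation}
Call observation $i$ \emph{marked} if the first alternative was used for both $E_i^0$ and $Z_i$. This has probability $\theta/2$.

\paragraph{Two noise vectors nearly coincide.}
Let $m=\lceil p^{q/2}\rceil$. There are $a_1,\dots,a_m\in\{\pm1\}^p$ and $C_0=C_0(q)\ge1$ such that
\[
\frac1m\sum_{l=1}^m|a_l^\top v|^q\le C_0^q\quad\text{for all unit }v .
\]
This is the classical construction of Euclidean sections of $\ell_q^m$ \cite{FLM}. Indeed, by Chevet's inequality \cite[Theorem 8.7.1]{HDP}, a random $m\times p$ sign matrix has expected $\ell_2\to\ell_q$ norm at most $C(\sqrt p+m^{1/q})\le 2Cm^{1/q}$.

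Let $S=\pm a_l$, where the \emph{label} $(\pm,l)$ is uniform, and let $\theta=1/(2C_0^2)$. Then (\ref{Scond}) holds. Suppose that $i\ne j$ are marked and have the same label. For any interpolator $\alpha$, Cauchy--Schwarz and (\ref{risk0}) give
\begin{equation}\label{collide}
(\eps_i-\eps_j)^2=\big\{(Z_i-Z_j)^\top A^\top\alpha+h(J_i-J_j)^\top\alpha\big\}^2\lesssim h^2p\,(R(\alpha)-1).
\end{equation}
Let $N$ count the pairs of this kind with $\eps_i\ne\eps_j$. A given pair is counted with probability $u=\theta^2/(16m)$. Two pairs sharing one index are both counted with probability $2u^2/\theta$, and disjoint pairs are independent. Put $x=\EE N=\binom n2u\asymp n^2p^{-q/2}$. Since $m\ge n$, we have $x\le n$, and so
\[
\EE N^2\le x+x^2+Cx^2/n\le x^2+Cx .
\]
Hence $\PP\{N\ge1\}\ge x^2/\EE N^2\ge x/(x+C)$. On this event, (\ref{collide}) shows that all interpolators have risk at least $c/(h^2p)$. Applying $\Ee$ to (\ref{collide}) gives the same bound for $\Ee R(\ah)$.

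\paragraph{A noise vector falls into the column space of $A$.}
Let the first $K$ coordinates of $S$ be independent and uniform on $\{\pm\sqrt{p/K}\}$, and let the others be zero. With $\theta=(K/p)^{q/2}/2$, condition (\ref{Scond}) holds. If $i$ is marked, then $E_i^0=Az$ with $\|z\|=h\sqrt p$. Every interpolator therefore satisfies
\begin{equation}\label{fall}
1=\eps_i^2=\big\{(Z_i+\sqrt{1-h^2}\,z)^\top A^\top\alpha+hJ_i^\top\alpha\big\}^2\lesssim h^2p\,(R(\alpha)-1).
\end{equation}
A marked observation exists with probability at least $1-e^{-x}\ge x/(1+x)$, where now $x=n\theta/2=n(K/p)^{q/2}/4$.

\paragraph{Conclusion.}
For part 1, use the construction that corresponds to the larger term of $\pi$, and take $h$ small enough.

For part 2, take $\theta=0$. The matrix with rows $(Z_i,E_i)$ then has independent isotropic sub-Gaussian rows. Its squared norm is at most $Cp$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.6.1]{HDP}. By (\ref{risk0}), every interpolator satisfies $n=\|\Eps\|^2\lesssim p\,(R(\alpha)-1)$.

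For Remark \ref{rem:small}, take $S=0$ and any $\theta\le1/2$. For small $h$ we have $\pi_0=n\theta$, and (\ref{fall}) holds with $z=0$. \hfill$\blacksquare$

\subsection{Proofs for Section \ref{sec:frm}}

\subsubsection*{Proof of Proposition \ref{prop:gram}}

We may assume that $n$ exceeds a large constant. The bound on $\|\bU P\|$ is Lemma \ref{lem:norm}, applied in a basis of the range of $P$. Let $H$ be the off-diagonal part of $\bU\bU^\top$, and let $h^*$ be the largest Euclidean norm of a row of $H$. It remains to bound $\|H\|$.

\paragraph{Bounding the rows.}
Fix $i$ and condition on $U_i$. The variables $|H_{ij}|$, $j\ne i$, are i.i.d.\ with $L_q$ norm at most $a=\|U_i\|\rho_0/\sqrt n$. Put $q_1=(q+2)/2\in(2,q)$. By Markov's inequality, the $l$th largest of them exceeds $a(en/l)^{1/q_1}$ with probability at most
\[
\binom nl(en/l)^{-lq/q_1}\le(en/l)^{-l(q/q_1-1)}.
\]
The right-hand side decreases in $l\le n$, and is at most $Cn^{-3}$ for $l\ge l_0=\lceil3/(q/q_1-1)\rceil$. Take a union bound over $i$ and $l\ge l_0$, and bound the remaining entries of each row by $\mu$. If $\mu\le1$, then $\|U_i\|^2\le2$. So, outside an event of probability $C/n$, the inequality $\mu\le1$ implies
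\begin{equation}\label{rows}
(h^*)^2\le l_0\mu^2+\frac{2\rho_0^2}{n}\sum_{l\le n}(en/l)^{2/q_1}\lesssim\mu^2+\rho_0^2 .
\end{equation}

\paragraph{Decoupling.}
Let $I$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the data, and let $H_I$ be the $I\times I^c$ block of $H$. Each off-diagonal entry lies in this block with probability $1/4$, so $\|H\|\le4\EE_I\|H_I\|$. Since also $\|H_I\|\le\|H\|$,
\[
\PP_I\{\|H_I\|\ge\|H\|/8\}\ge1/8 .
\]
Fix $I$ with $|I|\ge n/4$, and condition on the matrix $\bU_{I^c}$ with rows $U_j$, $j\notin I$. The rows $\bU_{I^c}U_i$ of $H_I$ are then i.i.d., and their marginals have $L_q$ norm at most $\|\bU_{I^c}\|\rho_0/\sqrt n$. By Lemma \ref{lem:norm},
\[
\|H_I\|\le\Theta:=C(h^*+\rho_0\|\bU\|)
\]
with probability at least $1-C/n$. The variable $\Theta$ does not depend on $I$, and $\PP\{|I|<n/4\}\le e^{-n/8}$. Fubini's theorem therefore gives
\[
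\PP\{\|H\|>8\Theta\}\le8\,\PP\{\|H_I\|>\Theta\}\le C/n .
\]
If $\mu\le1$, then $\|\bU\|^2\le2+\|H\|$. Together with (\ref{rows}), this yields $\|H\|\lesssim\mu+\rho_0+\rho_0\|H\|^{1/2}$, and hence $\|H\|\lesssim\mu+\rho_0$. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma \ref{lem:weights}}

\paragraph{Part 1.}
We have $w\le L/\tau$ and $\EE[1/w]\le2\tau$, so $1/(2\tau)\le\EE w\le L/\tau$. This gives the bounds on $\lambda$ and $\omega$, as well as $\EE[1/\omega]\le2L$.

Since $Z$ and $E$ are uncorrelated, every linear form satisfies $\|f\|_{L_q}\le\sqrt2L\|f\|_{L_2}$. By the inequalities of H\"older and Markov,
\[
\EE[f^21_{\{\omega<t\}}]\le2L^2(2Lt)^{1-2/q}\,\EE f^2\le\EE f^2/2
\]
for a small constant $t$. Thus $\EE[\omega^kf^2]\ge t^k\EE f^2/2$ for $k=1,2$. The upper bounds follow from $\omega\le2L$.

Outside an event of probability at most $\pi_0$, all $\|U_i\|$ equal one. For a fixed matrix $D$, Minkowski's inequality in $L_{q/2}$ gives $\EE\|DE\|^q\le L^q\{\tr(D\se D^\top)\}^{q/2}$. Therefore
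\[
\EE|E_1^\top E_2|^q\le L^q\,\EE\|\se^{1/2}E\|^q\le L^{2q}(\tau\|\se\|)^{q/2},\qquad
\EE\|PE\|^q\le L^q(K\|\se\|)^{q/2}.
\]
The bound on $\mu$ follows from $w\le L/\tau$, Markov's inequality and a union bound.

\paragraph{Part 2.}
The variables $E_i^\top E_j$ and $\|PE_i\|^2$ are quadratic forms in independent sub-Gaussian variables. Their matrices have operator norm at most $\|\se\|$ and squared Frobenius norm at most $\tau\|\se\|$. Also $\EE\|PE\|^2\le K\|\se\|\le u^2\tau/2$, and the squared Frobenius norm for $\|PE_i\|^2$ is at most $K\|\se\|^2\le u^2\tau\|\se\|$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{HDP} now bounds the probability of each of the events
\[
|E_i^\top E_j-\tau1_{\{i=j\}}|>u\tau,\qquad \|PE_i\|^2>u^2\tau
\]
by $2\exp(-cu^2\re)\le2e^{-cn}$. A union bound completes the proof. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma \ref{lem:BV}}

Absorbing $\sz^{1/2}$ into $A$ and $\beta$, we may assume $\sz=I_K$. Let $\ell=\lambda_K(A^\top A)$ and $D=\EE[\omega EE^\top]+\lambda I_p$. Since $\omega\le2L$ and $\re>Cn$, we have $\lambda I_p\preceq D\preceq2\lambda I_p$. The weight is a function of $E$, so
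\[
M=(AA^\top+D)^{-1},\qquad \EE[\omega Xy]=A\beta .
\]
Put $H=A^\top D^{-1}A\succeq(\ell/2\lambda)I_K$ and $b=(I_K+H)^{-1}\beta$. Then $\al=D^{-1}Ab$ and $\beta-A^\top\al=b$. Hence
\begin{equation}\label{Bbound}
B=\|b\|^2+\|\al\|_{\se}^2\le\|b\|^2+\frac{\|\se\|}{\lambda}\,b^\top Hb
\le\|\beta\|^2\Big\{\min\Big(1,\frac{2\lambda}{\ell}\Big)^2+\frac{2\|\se\|}{\ell}\Big\}.
\end{equation}
This proves the first claim, as $\lambda/\ell\le2\re/(n\xi)$.

By Lemma \ref{lem:weights}, $V\lesssim n^{-1}\sep^2\|\sx^{1/2}M\sx^{1/2}\|_F^2$ and $M\preceq C(\sx+(\tau/n)I_p)^{-1}$. Both statements are immediate for the constant weight. The Frobenius norm is monotone on positive semi-definite matrices, so
\[
V\lesssim\frac{\sep^2}{n}\sum_{j}\Big(\frac{\lambda_j(\sx)}{\lambda_j(\sx)+\tau/n}\Big)^2 .
\]
Bound the first $K$ terms by one. For the others, use Weyl's inequality $\lambda_{K+j}(\sx)\le\lambda_j(\se)$. \hfill$\blacksquare$

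\subsection{Proofs for Section \ref{sec:main}}

We begin with Theorem \ref{thm:general}, from which the other results follow.

\subsubsection*{Proof of Theorem \ref{thm:general}}

\paragraph{Normalization.}
As before, assume $\sz=I_K$. Replacing $(A,E,w)$ by $(A/\sqrt\lambda,E/\sqrt\lambda,\lambda w)$ changes neither the predictions nor $\omega,U,\rho,B,V,\bar V$. We may thus assume
\[
\lambda=1,\qquad w=\omega/n,\qquad \|\se\|=\rho^2 .
\]
Let $\T$ and $\W$ have rows $\sqrt{w_i}Z_i$ and $\sqrt{w_i}X_i$, so that $\W=\T A^\top+\bU$. Let $\bm\eta$ have entries $\sqrt{w_i}\eps_i$. Put $u=c\delta$, for a small constant $c$ fixed at the end. If the constant in the hypothesis is large enough, then $\rho\le u$ and $(K/n)^\gamma\le u^2$.

\paragraph{A good event.}
For unit $v$ we have $\|U^\top v\|_{L_q}\le L\rho/\sqrt n$. By Proposition \ref{prop:gram} and Lemma \ref{lem:cross}(1), outside an event of probability $\PP\{\mu>u\}+C/n$,
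\begin{equation}\label{good}
\|\bU\bU^\top-I_n\|+\|\bU P\|\lesssim u,\qquad \T^\top\T\succeq c_1I_K .
\end{equation}
We work on this event. Let $Q=I_p-P$ and $G=\bU Q\bU^\top$. Then $\|G-I_n\|\lesssim u$. Since $\W Q=\bU Q$, we get $\W\W^\top\succeq G\succeq I_n/2$. Hence $\rank(\X)=n$, $\|\W^+\|\le\sqrt2$ and
\[
\ah=\W^+(\T\beta+\bm\eta),\qquad \at=\al+M\W^\top\bm\eta .
\]
Because $\T A^\top v=\W v-\bU v$, every $v\in\R^p$ satisfies
\begin{equation}\label{normbound}
\|v\|_{\sx}\le\|A^\top v\|+\rho\|v\|\lesssim\|\W v\|+\|v\| .
\end{equation}

\paragraph{A decomposition.}
Fix a linear form $f$, and let $r\in\R^n$ have entries $\sqrt{w_i}f_i$. Define
\[
d=\T(\T^\top\T)^{-1}\big(\T^\top r-\EE[\omega Zf]\big),\qquad e(f)=\|d\|+u\big(\|r\|+\|f\|_{L_2}\big),
\]
and
\[
z=Q\bU^\top(r-d),\qquad t=\EE[\omega Ef]-P\bU^\top(r-d).
\]
The correction $d$ is chosen so that $\T^\top(r-d)=\EE[\omega Zf]$. Consequently,
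\begin{equation}\label{key}
\EE[\omega Xf]=A\T^\top(r-d)+\EE[\omega Ef]=\W^\top(r-d)-z+t .
\end{equation}
Cauchy--Schwarz gives $\|\EE[\omega Ef]\|\le L^2\rho\|f\|_{L_2}$. Moreover $\W z=G(r-d)$, and $\|z\|_{\sx}\le\rho\|z\|$ because $A^\top z=0$. It follows from (\ref{good}) that
\begin{equation}\label{small}
\|t\|+\|r-\W z\|+\|z\|_{\sx}\lesssim e(f).
\end{equation}

\paragraph{The bias component.}
Take $f=f_0=Z^\top\beta-X^\top\al$, so that $\|f_0\|_{L_2}^2=B$ and $r=\T\beta-\W\al$. The definition of $\al$ says that $\al=\EE[\omega Xf_0]$. Let $\Pi=I_p-\W^+\W$ be the projection onto the kernel of $\W$. By (\ref{key}),
\[
\W^+\T\beta-\al=\W^+r-\Pi\al=\W^+r+\Pi z-\Pi t=z+\big\{\W^+(r-\W z)-\Pi t\big\}.
\]
Apply (\ref{normbound}) to the term in braces, whose image under $\W$ is $r-\W z$. With (\ref{small}), we obtain
\begin{equation}\label{biaserr}
\|\W^+\T\beta-\al\|_{\sx}\lesssim e(f_0).
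\end{equation}

\paragraph{The variance component.}
Let $x_1,\dots,x_p$ be the columns of $\sx^{1/2}$, and take $f=f_j=X^\top Mx_j$. Then $r=\W Mx_j$ and $x_j=Mx_j+\EE[\omega Xf_j]$. Using $\W^{+\top}=(\W\W^\top)^{-1}\W$ and (\ref{key}),
\[
\W^{+\top}x_j-\W Mx_j=(\W\W^\top)^{-1}(r-\W z)-d+\W^{+\top}t .
\]
By (\ref{small}), this vector has norm at most $Ce(f_j)$. Summing over $j$ gives
\begin{equation}\label{varerr}
\|\sx^{1/2}(\W^+-M\W^\top)\|_F^2\lesssim\sum_{j=1}^pe(f_j)^2 .
\end{equation}

\paragraph{Collecting the errors.}
Let $\Gamma=B+\bar V$, and define
\[
F=\sqrt\omega\,\Big(f_0,\frac{\bar\sigma}{\sqrt n}f_1,\dots,\frac{\bar\sigma}{\sqrt n}f_p\Big)^\top .
\]
Since $\sum_{j\ge1}f_j^2=\|MX\|_{\sx}^2$, Assumption \ref{ass:gen} and Minkowski's inequality give
\[
(\EE\|F\|^q)^{2/q}\lesssim\|f_0\|_{L_2}^2+\frac{\bar\sigma^2}{n}\sum_{j\ge1}\|f_j\|_{L_2}^2\lesssim\Gamma .
\]
Let $\F$ have rows $F_i/\sqrt n$. Under $\Ee$, the entries of $\bm\eta$ are independent and centered, with variances at most $\bar\sigma^2/n$. So (\ref{biaserr}) and (\ref{varerr}) imply
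\begin{align*}
\Ee\|\ah-\at\|_{\sx}^2&\lesssim e(f_0)^2+\frac{\bar\sigma^2}{n}\sum_{j\ge1}e(f_j)^2\\
&\lesssim\big\|\T(\T^\top\T)^{-1}(\T^\top\F-\EE[\T^\top\F])\big\|_F^2+u^2\big(\|\F\|_F^2+\Gamma\big).
\end{align*}
Apply Lemma \ref{lem:cross}(2) to the first term, and inequality (\ref{vbe}) to $\|\F\|_F^2$. Outside a further event of probability $Cu^{-4}n^{-\gamma}$,
\begin{equation}\label{expansion}
\Ee\|\ah-\at\|_{\sx}^2\lesssim u^2\Gamma .
\end{equation}

Next, $\Ee R(\at)-\sep^2=B+\widehat V$, where $\widehat V$ is the sample mean of
\[
\phi=n^{-1}\omega^2\,\EE[\eps^2\mid Z,E,w]\,\|MX\|_{\sx}^2 .
\]
We have $\EE\phi=V\le\bar V$ and $0\le\phi\le\|F\|^2$. By (\ref{vbe}), $|\widehat V-V|\lesssim u\Gamma$ outside an event of probability $8u^{-2}n^{-\gamma}$.

Finally, $R(\alpha)-\sep^2=\|X^\top\alpha-Z^\top\beta\|_{L_2}^2$ for every $\alpha$. The triangle inequality and (\ref{expansion}) therefore give
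\[
\big|(\Ee R(\ah)-\sep^2)^{1/2}-(B+\widehat V)^{1/2}\big|\lesssim u\,\Gamma^{1/2}.
\]
Hence $|\Ee R(\ah)-\sep^2-B-V|\lesssim u\Gamma$. Choosing $c$ small in $u=c\delta$ completes the proof. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:weights}(1), Assumption \ref{ass:gen} holds with $\bar\sigma^2=2L\sep^2$ and a constant depending only on $q$ and $L$. Also $\rho^2\le Ln/\re$. Since $\|MX\|_{\sx}^2$ is a sum of squares of linear forms, the same lemma gives $\bar V\lesssim V$. Applying Theorem \ref{thm:general} with a small multiple of $\delta$, and the bound on $\mu$ from the lemma, proves (\ref{exact}).

For (\ref{exact2}), let $H=\sx^{1/2}\X^+$. In the normalization of the previous proof, $\X^+=\W^+\operatorname{diag}(\sqrt{\omega_i/n})$. Thus (\ref{normbound}) and $\omega\le2L$ give $\|H\|^2\lesssim1/n$. With $g=\sx^{1/2}(\Ee\ah-\alpha^*)$,
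\[
R(\ah)=R(\alpha^*)+\|g+H\Eps\|^2 .
\]
As $R(\alpha^*)\ge\sep^2$, inequality (\ref{exact}) yields $\|g\|^2+\sep^2\|H\|_F^2\le2(B+V)$.

Condition on $(Z_i,E_i)_{i\le n}$. Apply Hoeffding's inequality to $g^\top H\Eps$, and the Hanson--Wright inequality to $\|H\Eps\|^2$, using $\|H^\top H\|_F\le\|H\|\|H\|_F$. With conditional probability at least $1-C/n$,
\[
|R(\ah)-\Ee R(\ah)|\le C\sqrt{(B+V)\frac{\sep^2\log n}{n}}+C\frac{\sep^2\log n}{n}\le\delta(B+V)+\frac{C'\sep^2\log n}{\delta n}.
\]
Together with (\ref{exact}), this proves (\ref{exact2}). \hfill$\blacksquare$

\subsubsection*{Proofs of Corollaries \ref{cor:threshold} and \ref{cor:subg}}

In part 1 of Corollary \ref{cor:threshold}, the quantities $\pi$, $\pi_0$, $n/\re$ and $K/n$ all tend to zero. Apply Theorem \ref{thm:main} with $\delta\to0$ slowly enough. In part 2, for each $n$ at least one of $n/p$ and $\pi$ exceeds a fixed positive constant. Use the corresponding part of Theorem \ref{thm:lower}.

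For Corollary \ref{cor:subg}, note that Assumption \ref{ass:subg} implies Assumption \ref{ass:mom} with $q=4$ and a larger constant. With $w=1/\tau$, Assumption \ref{ass:gen} holds with $\bar\sigma=\sep$, and we have $\bar V=V$ and $\rho^2=n/\re$. The proof of Theorem \ref{thm:main} then applies, with Lemma \ref{lem:weights}(2) bounding $\mu$. Inequality (\ref{new}) follows from (\ref{exact2}) with $\delta=1$ and Lemma \ref{lem:BV}. \hfill$\blacksquare$

\subsubsection*{Proof of Corollary \ref{cor:vol}}

Constants in this proof may depend on the law of $\nu$. Assume $\sz=I_K$ and take $w=1/(p\nu^2)$. Then
\[
\omega=\frac1{m\nu^2},\qquad \lambda=\frac p{mn},\qquad U=\frac{E^0}{\sqrt p},\qquad \rho^2=\frac{mn}{p}.
\]
For a linear form, $\sqrt\omega f=\sqrt\omega\,Z^\top b+m^{-1/2}v^\top E^0$. So the moment condition in Assumption \ref{ass:gen} holds with $q=4$. By Lemma \ref{lem:weights}(2) applied to $E^0$, $\mu\to0$ in probability. Furthermore $\sx=AA^\top+I_p$, $\EE[\omega Xy]=A\beta$ and
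\[
\EE[\omega XX^\top]=AA^\top+I_p/m,\qquad \EE[\omega^2XX^\top]=\EE[\omega^2]AA^\top+I_p/m .
\]
The calculation (\ref{Bbound}) applies with $D=(\lambda+1/m)I_p$, and gives $B\lesssim K/n^2+K/p=o(K/n)$.

Let $\ell_1,\dots,\ell_K\gtrsim p$ be the eigenvalues of $A^\top A$. For fixed $a>0$,
\begin{align*}
\psi(a)&:=\tr\big[M\sx M(aAA^\top+I_p/m)\big]\\
&=\sum_{j\le K}\frac{(\ell_j+1)(a\ell_j+1/m)}{(\ell_j+1/m+\lambda)^2}+\frac{(p-K)/m}{(1/m+\lambda)^2}
=(1+o(1))\Big(aK+\frac{mn^2}{p}\Big).
\end{align*}
In case 1, take $\bar\sigma^2=\sep^2/m$, so that $\bar V=V=\sep^2\psi(1)/(mn)$. In case 2, $\omega$ is bounded, and $\bar V\lesssim V=\sep^2\psi(\EE\omega^2)/n$. In both cases, apply Theorem \ref{thm:general} with $\delta\to0$ slowly. \hfill$\blacksquare$

\section{Supplementary results}

We use two published results. The first is a consequence of the von Bahr--Esseen inequality \cite{vBE}. If $\phi_1,\dots,\phi_n$ are i.i.d.\ with $\|\phi\|_{L_{1+\gamma}}\le a$, then $\EE|\sum_i(\phi_i-\EE\phi)|^{1+\gamma}\le8na^{1+\gamma}$. Hence
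\begin{equation}\label{vbe}
\PP\Big\{\Big|\frac1n\sum_{i=1}^n\phi_i-\EE\phi\Big|>ta\Big\}\le8t^{-2}n^{-\gamma},\qquad0<t\le1 .
\end{equation}

The second is contained in Tikhomirov \cite[Theorem 1]{Tik}. Let $q>2$ and $N\ge2k$. Let $Y_1,\dots,Y_N\in\R^k$ be i.i.d., centered and isotropic, with $\EE|Y^\top v|^q\le D$ for all unit $v$. Then, with probability at least $1-1/k$,
\begin{equation}\label{tik}
\Big\|\sum_{i\le N}Y_iY_i^\top\Big\|\le C(q,D)\Big(\max_{i\le N}\|Y_i\|^2+N\Big).
\end{equation}

\begin{lemma}\label{lem:norm}
Let $n/4\le N\le n$ and $d\le n$. Let $\mathbf Y$ have i.i.d.\ rows $Y_1,\dots,Y_N\in\R^d$, with $\|Y^\top v\|_{L_q}\le a$ for all unit $v$. With probability at least $1-C/n$,
\[
\|\mathbf Y\|\le C\big(\max_i\|Y_i\|+a\sqrt n\big).
\]
\end{lemma}

\begin{proof}
We may assume that $a=1$ and that $n$ is large. Multiplying the rows by independent signs changes neither side, so we may also assume that $Y$ is centered. Let $k=\lfloor N/2\rfloor$. After padding with zeros, the columns split into a bounded number of blocks of $k$ columns. It therefore suffices to treat $d=k$.

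Since $\cov(Y)\preceq I_k$, we can define $Y_i'=Y_i+(I_k-\cov(Y))^{1/2}\zeta_i$, with independent uniform $\zeta_i\in\{\pm1\}^k$. These vectors are centered and isotropic. Their marginals have $L_q$ norm at most $1+\sqrt q$, and $\|Y_i'\|\le\|Y_i\|+\sqrt k$. Apply (\ref{tik}) to $(Y_i')$ and to $(\zeta_i)$, and use the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $(T_i,F_i)$, $i\le n$, be i.i.d.\ pairs of random vectors, with $T\in\R^K$ and $n>CK$. Suppose that $L^{-1}\le\|T^\top b\|_{L_2}\le\|T^\top b\|_{L_q}\le L$ for all unit $b$. Let $\T$ and $\F$ have rows $T_i/\sqrt n$ and $F_i/\sqrt n$.
\begin{enumerate}
\item With probability at least $1-e^{-cn}$, $\T^\top\T\succeq c_1I_K$ for a constant $c_1>0$.
\item If $\EE\|F\|^q\le1$ and $(K/n)^\gamma\le u^2\le1$, then with probability at least $1-Cu^{-4}n^{-\gamma}$,
\[
\big\|\T(\T^\top\T)^{-1}(\T^\top\F-\EE[TF^\top])\big\|_F\le Cu .
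\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the standard small-ball argument. By H\"older's inequality, there is a constant $c_0>0$ with $\PP\{|T^\top b|\ge1/(2L)\}\ge c_0$ for all unit $b$. The sets $\{x:|x^\top b|\ge1/(2L)\}$ form a class of VC dimension at most $CK$. By \cite[Theorem 8.3.23]{HDP}, the expected uniform deviation of their empirical frequencies is at most $C\sqrt{K/n}\le c_0/4$. By the bounded differences inequality, with probability at least $1-e^{-cn}$, each set contains at least $c_0n/2$ of the $T_i$. This proves part 1, and we work on this event.

For part 2, put $s=2+2\gamma=\min(q,4)$, $t=\sqrt{n/K}$ and $\kappa=(K/n)^\gamma=t^{2-s}$. Split $F=F'+F''$ with $F'=F1_{\{\|F\|\le t\}}$, and split $\F=\F'+\F''$ accordingly.

\emph{Large values.} We have $\EE\|F''\|^2\le\kappa\le u^2$. Cauchy--Schwarz, applied to each column, gives $\|\EE[TF''^\top]\|_F^2\le L^2\kappa$. By (\ref{vbe}), $\|\F''\|_F^2\le2u^2$ outside an event of probability $8u^{-4}n^{-\gamma}$. The matrix $\T(\T^\top\T)^{-1}\T^\top$ is a projection, and $\|\T(\T^\top\T)^{-1}\|\le c_1^{-1/2}$. Hence $F''$ contributes at most $Cu$.

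\emph{Small values.} Let $S_i=T_iF_i'^\top-\EE[TF'^\top]$. It suffices to show that $\|n^{-1}\sum_iS_i\|_F^2\lesssim u^2$. Since $2s/(s-2)\ge s$, H\"older's inequality gives, for unit $b$,
\[
\EE\big[(T^\top b)^2\|F'\|^2\big]\le L^2\big(\EE\|F'\|^{2s/(s-2)}\big)^{(s-2)/s}\le L^2t^{4-s}=L^2\kappa n/K .
\]
It follows that $\EE\|S\|_F^2\le L^2\kappa n$. For every fixed matrix $D$, it also follows that
\[
\EE\langle S,D\rangle^2\le\EE\big[\|D^\top T\|^2\|F'\|^2\big]\le L^2\kappa n\|D\|_F^2/K .
\]
Therefore $\EE\langle S_1,S_2\rangle^2\le L^4\kappa^2n^2/K$. Now expand
\[
\Big\|\frac1n\sum_iS_i\Big\|_F^2=\frac1n\sum_i\frac{\|S_i\|_F^2}{n}+\frac1{n^2}\sum_{i\ne j}\langle S_i,S_j\rangle .
\]
The second term is centered, with variance at most $2L^4\kappa^2/K\le2L^4n^{-\gamma}$. So it exceeds $u^2$ with probability at most $Cu^{-4}n^{-\gamma}$. The first term is a sample mean of variables with expectation at most $L^2\kappa$ and $L_{1+\gamma}$ norm at most $4t^2L^2K/n=4L^2$. By (\ref{vbe}), it is at most $Cu^2$ outside an event of probability $8u^{-4}n^{-\gamma}$.
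\end{proof}

\end{document}
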